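# A momentum variant to Sequential Quadratic Programming with an accelerated local rate under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Torrisi, Grammatico, Smith and Morari replace each Quadratic Program (QP) of Sequential Quadratic Programming (SQP) by one projected gradient step. They prove global convergence, and they observe a large speed-up when the step starts from the previous direction. This paper modifies their method so that both properties can be proved.

If the iterates are bounded, their accumulation points are critical for an $\ell_1$ penalty function. Suppose one of them is a KKT point with a multiplier below the penalty parameter, at which the data are twice differentiable and the penalty function grows quadratically with constant $\mu$. Let $L\ge\mu$ bound the Lagrangian Hessians there. With step size $1/L$, the whole sequence converges, and eventually each cycle of $\lceil2\sqrt{L/\mu}\rceil+2$ steps multiplies the optimality gap by at most $3/4$. This rate needs no convexity, constraint qualification or strict complementarity. Its order is the best dimension-independent one for methods that move in the span of the gradients.

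With Lipschitz Hessians and a step size below $1/L$, an additional $2n+1$ steps per cycle, for $n$ variables, give quadratic convergence up to a logarithmic factor. The results are applied to nonlinear Model Predictive Control (MPC).

## I. INTRODUCTION

Nonlinear Model Predictive Control (MPC) solves a non-convex problem at every sampling instant, so it benefits from cheap iterations. These problems are often ill-conditioned. They can also be degenerate, for instance where the active set changes with the initial state.

Torrisi et al. [1] make Sequential Quadratic Programming (SQP) cheaper by taking one gradient step on each Quadratic Program (QP), projected onto the linearized constraints. Their main theorem gives global convergence without a rate. For steps started from zero, they obtain a local linear rate under linear independence, strict complementarity and a positive definite Lagrangian Hessian [1], [2]. Their fastest implementation reuses the previous direction and has no guarantee.

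The step started from zero goes back to Pshenichnyi [3] and, in penalized form, to Fletcher [4]. Whole-sequence convergence of such schemes is known for qualified semi-algebraic problems [5]. Anitescu [6] proved linear convergence under quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ); see also [7], and [8] for equality constraints. These rates are not accelerated: the resulting step counts grow at least linearly with the condition number $\kappa$.

Methods that linearize the constraints attain the order $\sqrt\kappa$, globally, on strongly convex programs [9], [10]. Other analyses of momentum use a nondegeneracy condition to identify an active manifold [11], or treat unconstrained problems [12]. Quasar-convex objectives on convex sets can be accelerated up to logarithmic factors [13]. For general non-convex constrained problems, higher-order smoothness does not remove the global $\varepsilon^{-2}$ complexity barrier in the projection oracle model [14].

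In this paper we keep the global convergence of [1] and prove a local bound of $O(\sqrt\kappa\log(1/\varepsilon))$ steps under quadratic growth of an exact penalty function. The multipliers may be non-unique, the active set need not settle, and no Lagrangian Hessian need be positive definite on the critical cone. To our knowledge, no accelerated rate was known in this setting. The proof replaces convexity by the fact that the problem is asymptotically homogeneous of degree two near the solution.

When the Hessians are Lipschitz, the same fact gives almost quadratic convergence per cycle of $O(n)$ gradient steps. Earlier superlinear methods for degenerate problems use second-order sufficiency at a single multiplier [15], or MFCQ and non-convex quadratically constrained subproblems [16].

Section II recalls the method of [1] and presents the new one. Section III contains the convergence proofs. Section IV treats nonlinear MPC, Section V gives an example, and Section VI concludes.

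## II. A MOMENTUM VARIANT TO SEQUENTIAL QUADRATIC PROGRAMMING

Let $J:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We study

$$\min_z\ J(z)\quad\text{s.t.}\quad g(z)\le0,\tag{1}$$

with Lagrangian $\mathcal L(z,\lambda):=J(z)+\lambda^\top g(z)$. Derivatives are taken in $z$. A feasible $z$ is a KKT point if $\nabla\mathcal L(z,\lambda)=0$ and $\lambda^\top g(z)=0$ for some $\lambda\ge0$.

Fix $\rho>0$ and set $B:=[0,\rho]^m$. The merit function is

$$M(z):=J(z)+h(g(z)),\qquad h(y):=\rho\sum_j\max\{y_j,0\}=\max_{\lambda\in B}\lambda^\top y.\tag{2}$$

The set of maximizers, $\partial h(y)$, is the face of $B$ on which $\lambda_j=0$ if $y_j<0$ and $\lambda_j=\rho$ if $y_j>0$. We call $z$ *critical for* $M$ if $\nabla\mathcal L(z,\lambda)=0$ for some $\lambda\in\partial h(g(z))$. The convex model of $M$ at $z$ is

$$M(z;d):=J(z)+\nabla J(z)^\top d+h\big(g(z)+\nabla g(z)^\top d\big)=\max_{\lambda\in B}\big\{\mathcal L(z,\lambda)+\nabla\mathcal L(z,\lambda)^\top d\big\}.\tag{3}$$

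The rates concern a point $z^*$, with $J^*:=J(z^*)$, that satisfies two assumptions.

**A1.** $z^*$ is a KKT point with a multiplier $\lambda^*$ such that $\|\lambda^*\|_\infty<\rho$. The functions $J$ and $g$ are twice differentiable at $z^*$.

**A2.** For some $\mu>0$, $M(z)\ge J^*+\frac\mu2\|z-z^*\|^2$ for all $z$ near $z^*$.

Let $\Lambda$ be the set of KKT multipliers of $z^*$ that lie in $B$, and put $H_\lambda:=\nabla^2\mathcal L(z^*,\lambda)$. Let $L\ge\mu$ satisfy $H_\lambda\preceq LI$ for all $\lambda\in\Lambda$, and set $\kappa:=L/\mu$.

*Remark 2.1:* For twice differentiable data, A1 and A2 hold in each of two classical situations.

(a) *Growth on the feasible set.* Let $z^*$ belong to the feasible set $Z$. Suppose that, near $z^*$, $J(z)\ge J^*+\frac\mu2\|z-z^*\|^2$ on $Z$ and $\operatorname{dist}(z,Z)\le\tau\sum_j\max\{g_j(z),0\}$. This error bound holds under MFCQ and for affine constraints.

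Let $\ell$ be a local Lipschitz constant of $J-\frac\mu2\|\cdot-z^*\|^2$. Comparing $z$ with a nearest feasible point gives A2 for the penalty parameter $\ell\tau$. Then $z^*$ is critical for that penalty function, so it has a multiplier in $[0,\ell\tau]^m$. Hence A1 and A2 hold for all $\rho>\ell\tau$.

(b) *Second-order sufficiency, without a constraint qualification.* Let $(z^*,\lambda^*)$ be a KKT pair with $\rho>\|\lambda^*\|_\infty$. Suppose that $x^\top H_{\lambda^*}x>\mu\|x\|^2$ for all $x\ne0$ in the critical cone.

If A2 failed along a sequence $z\to z^*$, then $h(g(z))-g(z)^\top\lambda^*=O(\|z-z^*\|^2)$ along it. Any limit $x$ of $(z-z^*)/\|z-z^*\|$ would be a critical direction with $x^\top H_{\lambda^*}x\le\mu$, a contradiction.

### A. One gradient step per Quadratic Program

At a point $z$, the method of [1] computes

$$d=\Pi_{\mathcal C}\big(v-\alpha(Hv+\nabla J(z))\big),\qquad\mathcal C:=\{d:\ g(z)+\nabla g(z)^\top d\le0\},\tag{4}$$

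where $H$ approximates the Lagrangian Hessian. A line search then gives the next point $z+td$, with $t\le1$.

In the globally convergent version, $v$ is the previous direction only if this gives $d^\top(I-\alpha H)v<0$. Otherwise $v=0$. Momentum is therefore discarded when consecutive directions agree.

Our global result uses the following assumptions.

**C1.** The iterates $z^{(i)}$ lie in a compact set $S$.

**C2.** For each $z\in S$ there is a $d$ with $\nabla g_j(z)^\top d<0$ for all $j$ such that $g_j(z)\ge0$.

Assumption C1 is taken from [1]. Assumption C2 follows from the feasibility and rank condition imposed there. It serves only to show that critical points of $M$ are feasible.

### B. Proposed variant

Given an initialization $v$, a step size $\alpha>0$ and an offset $c\in\mathbb R^m$, a *step* is

$$D(z,v,\alpha,c):=\arg\min_d\ \nabla J(z)^\top d+h\big(c+\nabla g(z)^\top d\big)+\frac1{2\alpha}\|d-v\|^2.\tag{5}$$

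It is characterized by the existence of a multiplier $\lambda$ such that

$$d=v-\alpha\nabla\mathcal L(z,\lambda),\qquad\lambda\in\partial h\big(c+\nabla g(z)^\top d\big).\tag{6}$$

Whenever $\|\lambda\|_\infty<\rho$, this is the projection (4) with $H=0$ and with $c$ in place of $g(z)$. Unlike (4), it always exists. We call $D(z,0,\alpha,g(z))$ the *plain step* at $z$.

**Algorithm 1** (parameters $\alpha,\rho>0$ and an integer $K\ge1$). Cycle $i$ starts from $z=z^{(i)}$.

1. *Line search.* Compute the plain step $d$ and $\Delta:=M(z)-M(z;d)$. Stop if $\Delta=0$. Otherwise find the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $M(z+td)\le M(z)-t\Delta/2$.

2. *Momentum.* Set $\eta:=\Delta^{3/4}$, $w_0:=z$ and $d_{-1}:=0$. For $k=0,\dots,K-1$ compute
$$d_k:=D\big(w_k,\ d_{k-1},\ \alpha,\ g(w_k)+\max\{g(w_k),-\eta\}\big),\qquad w_{k+1}:=w_k+d_k,\tag{7}$$
where the maximum is componentwise.

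3. *Correction.* Choose $k\in\{0,\dots,K-1\}$ minimizing $M(w_k;d_k/2)$, and set $p:=w_k+d_k/2$. Form the candidate $p+D(p,0,\alpha\eta,g(p))$.

4. *Selection.* Let $z^{(i+1)}$ minimize $M$ among $z+td$ and the candidates within distance $\Delta^{1/4}$ of $z$.

A cycle takes $K+2$ steps and uses no second derivatives. If the algorithm stops, we extend the sequence as a constant.

The offset in (7) is the main new ingredient. For a nearly active constraint it equals $2g_j(w_k)$, so the linearized constraint is imposed at the midpoint of the step. The linearizations of a quadratic function at the two ends of a segment agree at its midpoint. This symmetry yields an energy inequality even when the multipliers jump. The cut-off at $-\eta$ limits the overshoot when a new constraint is met.

The other ingredients have precedents. Without constraints, (7) is the Störmer–Verlet scheme [17]. Unilateral constraints are imposed at averaged points in [18]. Restarted frictionless dynamics are used for convex optimization in [19], [20]. Step 3 plays the role of a second-order correction [4].

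If $\mu$ is unknown, $K$ can be adapted from the observed decrease, an idea used in [21]. Group the cycles into blocks of four. Let block $j$ use $K=K_j$, and let $A_j$ be the decrease of $M$ over that block. Set $K_1:=1$ and

$$K_{j+1}:=\begin{cases}1&\text{if } j+1\text{ is a power of two},\\2K_j&\text{otherwise, if }A_j>A_{j-1}/2,\\K_j&\text{in the remaining case.}\end{cases}\tag{8}$$

When an $n\times n$ linear system is affordable, a second candidate can be supplied to Step 4.

**Algorithm 2** (optional, $2n+1$ further steps). Set $R:=\sqrt\Delta\,(1+|\ln\Delta|)$. For $l=1,\dots,n$:

1. Choose a unit vector $e_l$ orthogonal to $a_1,\dots,a_{l-1}$.
2. For each sign, compute the plain step $d$ at $z\pm Re_l$ and its multiplier $\lambda$. With $p:=z\pm Re_l+d$, define the affine function
$$\phi_l^\pm(w):=2\mathcal L(p,\lambda)+\nabla\mathcal L(p,\lambda)^\top(w-p).$$
3. Set $a_l:=(\nabla\phi_l^+-\nabla\phi_l^-)/R$.

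If $a_1,\dots,a_n$ are linearly independent, solve the $n$ equations $\phi_l^+(w)=\phi_l^-(w)$. The candidate is $w+D(w,0,\alpha,g(w))$.

Intersections of affine models are used for sharp problems in [22]. The factor $2$ comes from Euler's identity, which is used for quadratic minimization in [23].

## III. PROOF OF CONVERGENCE OF THE PROPOSED ALGORITHM

We first show that global convergence is retained. This argument is classical [4].

**Theorem 3.1:** Let C1 hold. For any $\alpha,\rho>0$ and any cycle lengths, with or without Algorithm 2:

(i) $\|z^{(i+1)}-z^{(i)}\|\to0$, and every accumulation point is critical for $M$.

(ii) If C2 holds and $\rho$ exceeds a threshold depending only on $J$, $g$ and $S$, every accumulation point is a KKT point with a multiplier satisfying $\|\lambda\|_\infty<\rho$. $\square$

*Proof:* Strong convexity of (5) gives $\Delta\ge\|d\|^2/\alpha$ for the plain step. By (6), $d$ is bounded on $S$. Convexity of the model and uniform continuity of the gradients on compact sets give
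$$M(z+td)\le M(z)-t\Delta+o(t),$$
uniformly for $z\in S$. So the line search terminates, and for each $\varepsilon>0$ the accepted $t$ is bounded away from zero on the cycles with $\Delta\ge\varepsilon$.

Since $M$ decreases and is bounded below on $S$, it follows that $\Delta\to0$ and $d\to0$. Step 4 gives $\|z^{(i+1)}-z^{(i)}\|\le\max\{\|d\|,\Delta^{1/4}\}\to0$. Passing to the limit in (6) proves (i).

For (ii), suppose there were critical pairs $(z,\lambda)$ with $z\in S$ and $\|\lambda\|_\infty=\rho$ for arbitrarily large $\rho$. A limit $(\hat z,\hat\lambda)$ of $(z,\lambda/\rho)$ would satisfy $\nabla g(\hat z)\hat\lambda=0$. Here $\hat\lambda\ge0$ is nonzero and supported on $\{j:g_j(\hat z)\ge0\}$, which contradicts C2.

Thus $\|\lambda\|_\infty<\rho$ for large $\rho$. Then $\lambda\in\partial h(g(z))$ gives feasibility and complementarity. $\blacksquare$

Our main result follows. Write $E_i:=M(z^{(i)})-J^*$.

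**Theorem 3.2:** Let C1 hold, and let an accumulation point $z^*$ of Algorithm 1 satisfy A1 and A2. Then $z^{(i)}\to z^*$, and $\|z^{(i)}-z^*\|^2\le2E_i/\mu$ for large $i$. Moreover:

(i) If $\alpha\le1/L$ and $K\ge2/\sqrt{\alpha\mu}$ is fixed, then
$$E_{i+1}\le\tfrac34E_i\qquad\text{for all large } i.$$
For $\alpha=1/L$, cycles of $\lceil2\sqrt\kappa\rceil+2$ steps suffice.

(ii) If $\alpha\le1/L$ and $K$ follows (8), then
$$\limsup_{i\to\infty}E_i^{1/N_i}\le2^{-\sqrt{\alpha\mu}/40},$$
where $N_i$ is the number of steps in the first $i$ cycles of Algorithm 1.

(iii) If $\alpha<1/L$, the Hessians of $J$ and $g$ are Lipschitz near $z^*$, and Algorithm 2 is used, then, for any cycle lengths, either $z^*$ is reached in finitely many cycles or
$$E_{i+1}=O\big(E_i^2\,|\ln E_i|^4\big).\qquad\square$$

### A. One step near the solution

Assume A1 and A2 from now on. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a scale $r\to0$. Their constants may depend on the problem and on $\rho$, $\alpha$ and $K$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. An index $j$ is *inactive* if $g_j(z^*)<0$.

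Let $z=z^*+x$ with $x,d=O(r)$. By (3) and Taylor's theorem, uniformly for $\lambda\in\Lambda$,

$$M(z;d)\ge J^*+\tfrac12x^\top H_\lambda x+x^\top H_\lambda d+o(r^2),\tag{9}$$

with equality when $\lambda\in\partial h(g(z)+\nabla g(z)^\top d)$. Differentiability of the gradients at $z^*$ also gives

$$\|g(z+d)-g(z)-\nabla g(z)^\top d\|+|M(z+d)-M(z;d)|=O(\|d\|^2)+o(r)\|d\|.\tag{10}$$

Let $\mathcal I:=\{j:\lambda_j>0\text{ for some }\lambda\in\Lambda\}$. Average $\lambda^*$ with one such multiplier for each $j\in\mathcal I$. This gives $\lambda^\circ\in\Lambda$ with $0<\lambda_j^\circ<\rho$ on $\mathcal I$ and $\lambda^\circ_j=0$ elsewhere. Therefore

$$h^\circ(y):=h(y)-y^\top\lambda^\circ\asymp\sum_{j\in\mathcal I}|y_j|+\sum_{j\notin\mathcal I}\max\{y_j,0\}.\tag{11}$$

The first lemma takes the place of a constraint qualification.

**Lemma 3.3:** There are $\delta,C>0$ with the following property. Suppose that $y_j<0$ for all inactive $j$, that $\lambda\in\partial h(y)$, and that $\|\nabla\mathcal L(z^*,\lambda)\|\le\delta$. Then some $\bar\lambda\in\Lambda\cap\partial h(y)$ satisfies $\|\lambda-\bar\lambda\|\le C\|\nabla\mathcal L(z^*,\lambda)\|$. $\square$

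*Proof:* The set $\Phi=\partial h(y)$ is one of finitely many faces of $B$, and its members vanish at the inactive indices. Hence $\Phi\cap\Lambda$ is the zero set in $\Phi$ of the affine map $\nabla\mathcal L(z^*,\cdot)$.

If this zero set is empty, the norm of the map has a positive minimum on $\Phi$. Choose $\delta$ below all such minima.

On the other faces apply Hoffman's theorem [24]: the distance to a nonempty polyhedron is at most a constant times the residual of its defining linear system. $\blacksquare$

**Lemma 3.4:** Let $z=z^*+x$, let $d=D(z,v,\alpha,c)$ have multiplier $\lambda$, and put $y:=c+\nabla g(z)^\top d$. Assume that

- $x,v=O(r)$;
- $c_j\le g_j(z)$ for all inactive $j$;
- $h^\circ(c+\nabla g(z)^\top d')=O(r^2)$ for some $d'=O(r)$.

Then $d=O(r)$ and $h^\circ(y)=O(r^2)$. For small $r$ there is $\bar\lambda\in\Lambda\cap\partial h(y)$ with $\pi:=\lambda-\bar\lambda=O(r)$ and $\pi^\top y=0$. With $\nu:=\nabla g(z^*)\pi$,

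$$(v-d)/\alpha=H_{\bar\lambda}x+\nu+o(r),\tag{12}$$

$$\nu^\top\xi=\pi^\top g(z^*+\xi)+O(r^3)\qquad\text{whenever }\xi=O(r).\tag{13}$$

*Proof:* Up to a constant, the objective in (5) equals
$$\nabla\mathcal L(z,\lambda^\circ)^\top d+h^\circ\big(c+\nabla g(z)^\top d\big)+\|d-v\|^2/(2\alpha),$$
and $\nabla\mathcal L(z,\lambda^\circ)=O(r)$. Comparing $d$ with $d'$ gives
$$h^\circ(y)+\|d-v\|^2/(2\alpha)\le O(r^2)+O(r)\|d\|.$$
This proves the first two bounds. In particular, $y_j<0$ for inactive $j$ when $r$ is small.

By (6), $\nabla\mathcal L(z,\lambda)=O(r)$, and hence $\nabla\mathcal L(z^*,\lambda)=O(r)$. Lemma 3.3 supplies $\bar\lambda$ with $\pi=O(r)$. Both multipliers lie in $\partial h(y)$, so $\pi^\top y=0$ and $\pi$ vanishes at the inactive indices.

Since $\nabla\mathcal L(z^*,\lambda)=\nu$, expanding (6) at $z^*$ gives (12). Expanding the active constraints at $z^*$ gives (13). $\blacksquare$

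The lemma applies to the plain step at any $z=z^*+x$ with $x=O(r)$. Indeed, take $d'=-x$ and note that $h^\circ(g(z^*))=0$. For this step $y=g(z+d)+O(r^2)$, so (13) and (9) give

$$\nu^\top(x+d)=O(r^3),\qquad M(z;d)=J^*+\tfrac12x^\top H_{\bar\lambda}x+x^\top H_{\bar\lambda}d+o(r^2).\tag{14}$$

**Lemma 3.5:** Let $z\ne z^*$ be near $z^*$, and set $r^2:=M(z)-J^*$. Then $\Delta\asymp r^2$. Moreover, Step 1 decreases $M$ by at least $\gamma r^2$ for a constant $\gamma>0$. $\square$

*Proof:* By A2, $x=O(r)$. Multiply (12), with $v=0$, by $x+d$, and use the first relation in (14). This gives $x^\top H_{\bar\lambda}x=O(r)\|d\|+o(r^2)$. The second relation in (14) then yields
$$r^2-\Delta=M(z;d)-J^*=O(r)\|d\|+o(r^2).$$
From $d=O(r)$ we get $\Delta=O(r^2)$. From $\|d\|\le\sqrt{\alpha\Delta}$ we get $r^2=O(\Delta)$.

By (10), uniformly for $t\in[0,1]$,
$$M(z+td)\le M(z)-t\Delta+O(t^2r^2)+t\,o(r^2).$$
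So the accepted $t$ is bounded away from zero. $\blacksquare$

The next lemma describes the correction step. Define $F(\xi):=\frac12\max_{\lambda\in\Lambda}\xi^\top H_\lambda\xi$.

**Lemma 3.6:** Let $p=z^*+\xi$ with $\xi=O(r)$ and $M(p)\le J^*+O(r^2)$. Let $\eta\asymp r^{3/2}$ and $s:=D(p,0,\alpha\eta,g(p))$. Then $s=o(r)$ and
$$M(p+s)\le J^*+F(\xi)+o(r^2).$$
In particular, $F(\xi)\ge\frac\mu2\|\xi\|^2+o(r^2)$. $\square$

*Proof:* Comparing $s$ with $0$ gives $M(p;s)+\|s\|^2/(2\alpha\eta)\le M(p)$. Taking $\lambda^\circ$ in (3) gives $M(p;s)\ge J^*-O(r^2)-O(r)\|s\|$. Hence $s=O(r\sqrt\eta)$.

By (6), the multiplier of this step satisfies $\nabla\mathcal L(p,\lambda)=O(r/\sqrt\eta)=O(r^{1/4})$. So Lemma 3.3 applies for small $r$, and (9) holds with equality for some member of $\Lambda$. Together with (10), this proves the upper bound. The last claim follows from A2 at $p+s$. $\blacksquare$

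### B. The momentum steps

Consider a cycle that starts at $z\ne z^*$ near $z^*$, with $K$ fixed and $r^2:=M(z)-J^*$. By Lemma 3.5, $\eta\asymp r^{3/2}$. In particular, $r^2=o(\eta)$ and $\eta=o(r)$.

Set $w_{-1}:=w_0$ and
$$x_k:=w_k-z^*,\qquad\beta_k:=M(w_k;d_k/2)-J^*.$$
Note that $\beta_{-1}=r^2$.

**Lemma 3.7:** For $0\le k<K$, we have $x_{k+1},d_k=O(r)$ and

$$\beta_k=\tfrac12\max_{\lambda\in\Lambda}x_k^\top H_\lambda x_{k+1}+o(r^2),\tag{15}$$

$$\beta_k+\|d_k\|^2/(2\alpha)\le r^2+o(r^2),\tag{16}$$

$$x_{k+1}^\top(d_k-d_{k-1})=-2\alpha\beta_k+o(r^2).\tag{17}$$

Relation (16) is an energy inequality. Relation (17) is a discrete form of the virial identity of mechanics.

*Proof:* *Size of the iterates.* We prove by induction on $k=0,\dots,K$ that

- (a) $x_{k-1},x_k=O(r)$;
- (b) $g_j(w_{k-1}),g_j(w_k)=O(r^2)$ for $j\in\mathcal I$;
- (c) $g_j(w_{k-1}),g_j(w_k)\le\eta+O(r^2)$ and $g_j(w_{k-1})+g_j(w_k)\le O(r^2)$ for all $j$.

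For $k=0$, A2 gives (a). Then $h^\circ(g(z))=M(z)-\mathcal L(z,\lambda^\circ)=O(r^2)$, and (11) gives (b) and (c).

Assume the claims for some $k<K$, and let $c$ be the offset in (7). For inactive $j$ we have $c_j\le g_j(w_k)$. With $d':=-d_{k-1}$, (10) gives
$$c+\nabla g(w_k)^\top d'=g(w_{k-1})+\max\{g(w_k),-\eta\}+O(r^2).$$
By (c), every component is at most $O(r^2)$. By (b), the components in $\mathcal I$ are $O(r^2)$ in absolute value. Thus Lemma 3.4 applies. It gives $d_k=O(r)$ and $h^\circ(y_k)=O(r^2)$, where

$$y_k:=c+\nabla g(w_k)^\top d_k=g(w_{k+1})+\max\{g(w_k),-\eta\}+O(r^2).\tag{18}$$

By (11) and (18), claims (a)–(c) hold for $k+1$.

Denote the quantities given by Lemma 3.4 at step $k$ by $\bar\lambda_k$, $\pi_k$ and $\nu_k$. Put $H_k:=H_{\bar\lambda_k}$.

*Model values.* Let $\tilde y:=2g(w_k)+\nabla g(w_k)^\top d_k$. For $j\in\mathcal I$, (b) gives $g_j(w_k)>-\eta$, so $\tilde y_j=y_{k,j}$. For $j\notin\mathcal I$, we have $\bar\lambda_{k,j}=0$, so $\tilde y_j\le y_{k,j}\le0$. Therefore $\bar\lambda_k\in\partial h(\tilde y/2)$.

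Now apply (9) with $d=d_k/2$. For all $\lambda\in\Lambda$,

$$\beta_k=\tfrac12x_k^\top H_kx_{k+1}+o(r^2),\qquad\beta_k\ge\tfrac12x_k^\top H_\lambda x_{k+1}+o(r^2).\tag{19}$$

This proves (15). By (9), the inequality in (19) also holds for $k=-1$.

*Constraint terms.* By (c), $\max\{g(w_k),-\eta\}=O(\eta)$. Combining (13), (18) and $\pi_k^\top y_k=0$ gives
$$\nu_k^\top x_{k+1}=O(r\eta)=o(r^2).$$
For $j\notin\mathcal I$ we have $\pi_{k,j}\ge0$. Hence (13), (b) and (c) give
$$\nu_k^\top x_{k-1}\le O(r\eta)=o(r^2).$$

*Conclusion.* Equation (12) reads
$$(d_{k-1}-d_k)/\alpha=H_kx_k+\nu_k+o(r).$$
Multiplying by $x_{k+1}$ and using (19) proves (17). Multiplying instead by $(x_{k+1}-x_{k-1})/2=(d_k+d_{k-1})/2$ gives
$$\frac{\|d_{k-1}\|^2-\|d_k\|^2}{2\alpha}\ge\tfrac12x_k^\top H_kx_{k+1}-\tfrac12x_{k-1}^\top H_kx_k+o(r^2)\ge\beta_k-\beta_{k-1}+o(r^2).$$
The last step uses the inequality in (19) at index $k-1$ with $\lambda=\bar\lambda_k$. It requires no relation between consecutive multipliers. Summing, with $\beta_{-1}=r^2$ and $d_{-1}=0$, proves (16). $\blacksquare$

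### C. Proof of Theorem 3.2

*Convergence.* The values $M(z^{(i)})$ decrease to $J^*$. Let A2 hold on the closed ball of radius $r_0$ about $z^*$. For each $\varepsilon\in(0,r_0)$, only finitely many iterates satisfy $\varepsilon\le\|z^{(i)}-z^*\|\le r_0$.

By Theorem 3.1, late iterates cannot jump across this shell. Since $z^*$ is an accumulation point, $z^{(i)}\to z^*$. The distance bound is A2. From here on we may assume that $z^*$ is never reached.

*Part (i).* Let $\beta:=\min_{0\le k<K}\beta_k$. By (16), and since $d_{-1}=0$,
$$\|d_k\|^2\le2\alpha(r^2-\beta)+o(r^2),\qquad-1\le k<K.$$
Put $W_k:=x_{k+1}^\top d_k$, so that $W_{-1}=0$. By (17),
$$W_k-W_{k-1}=x_{k+1}^\top(d_k-d_{k-1})+d_k^\top d_{k-1}\le2\alpha(r^2-2\beta)+o(r^2).$$
Also $\|x_{k+1}\|^2-\|x_k\|^2=2W_k-\|d_k\|^2\le2W_k$. Summing twice gives
$$0\le\|x_K\|^2\le\|x_0\|^2+2\alpha K(K+1)(r^2-2\beta)+o(r^2).$$
Since $\|x_0\|^2\le2r^2/\mu$ and $\alpha\mu K^2\ge4$,

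$$\beta\le\Big(\frac12+\frac1{2\alpha\mu K^2}\Big)r^2+o(r^2)\le\frac58r^2+o(r^2).\tag{20}$$

Step 3 selects an index with $\beta_k=\beta$. Put $\xi:=p-z^*=(x_k+x_{k+1})/2$. For each $\lambda\in\Lambda$,
$$\xi^\top H_\lambda\xi=x_k^\top H_\lambda x_{k+1}+\tfrac14d_k^\top H_\lambda d_k.$$
Using (15), (16), $L\le1/\alpha$ and (20), we find
$$F(\xi)\le\beta+\frac L8\|d_k\|^2+o(r^2)\le\beta+\frac{r^2-\beta}4+o(r^2)\le\frac{23}{32}r^2+o(r^2).$$

By (10), $M(p)\le J^*+O(r^2)$. Lemma 3.6 therefore shows that the candidate has merit at most $J^*+\frac34r^2$ for small $r$. It lies within $O(r)$ of $z$, while $\Delta^{1/4}\asymp r^{1/2}$. So it is admitted in Step 4, which proves (i).

*Part (ii).* Let $\bar K$ be the least power of two with $\bar K\ge2/\sqrt{\alpha\mu}$. Since $\alpha\mu\le1$, we have $\bar K<4/\sqrt{\alpha\mu}$. Let $f_j$ be the gap $M-J^*$ at the start of block $j$. By Lemma 3.5, $\gamma f_j\le A_j\le f_j$ for large $j$.

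Suppose that $j$ is large and $K_{j-1}\in\{\bar K,2\bar K\}$. The proof of (i) gives $f_j\le(3/4)^4f_{j-1}$, so
$$A_j\le\tfrac{81}{175}A_{j-1}\le\tfrac12A_{j-1}.$$
If $K_j=2\bar K$, then $K_{j-1}\in\{\bar K,2\bar K\}$, so $K_j$ is not doubled. Hence $K_j\le2\bar K$ for all $j$ after a sufficiently late reset.

It follows that $A_j\le A_{j-1}/2$ fails only a bounded number of times between consecutive resets. It therefore fails $O(\log j)$ times in the first $j$ blocks. At each late failure, $A_j\le f_{j-1}\le A_{j-1}/\gamma$. Thus
$$f_j\le A_j/\gamma\le2^{-j+O(\log j)}.$$
Each late block takes at most $4(2\bar K+2)\le40/\sqrt{\alpha\mu}$ steps. This proves (ii).

*Part (iii).* By Lemma 3.5, $R\asymp r|\ln r|$. Each probing point is therefore $z^*+x$ with $x=\pm Re_l+o(R)$. We apply Lemma 3.4 and (14) at the scale $R$.

Write $\xi:=x+d=p-z^*$ and $G:=\nabla\mathcal L(p,\lambda)$. The multiplier $\lambda$ vanishes at the inactive indices, so $\mathcal L(z^*,\lambda)=J^*$. Since the Hessians are Lipschitz,
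$$\mathcal L(p,\lambda)=J^*+\nu^\top\xi+\tfrac12\xi^\top H_\lambda\xi+O(R^3),\qquad G=\nu+H_\lambda\xi+O(R^2).$$
By (14), $\nu^\top\xi=O(R^3)$. Hence

$$\phi_l^\pm(z^*)=2\mathcal L(p,\lambda)-G^\top\xi=2J^*+O(R^3).\tag{21}$$

Next we show that the linear system is uniformly nonsingular. Put $H:=H_{\bar\lambda}$. By (12), $G=Hd-d/\alpha+o(R)$. Together with (14), this gives
$$\begin{aligned}G^\top x=G^\top\xi-G^\top d&=\xi^\top H\xi-d^\top Hd+\|d\|^2/\alpha+o(R^2)\\&=2\big(M(z^*+x;d)-J^*\big)+\|d\|^2/\alpha+o(R^2).\end{aligned}$$
By (9), the first term on the last line is at least $2F(\xi)-L\|d\|^2+o(R^2)$. By (10) and (14), $M(p)=J^*+O(R^2)$, so the last claim of Lemma 3.6 applies at the scale $R$. Therefore
$$G^\top x\ge\mu\|\xi\|^2+(1/\alpha-L)\|d\|^2+o(R^2)\ge\gamma'\|x\|^2+o(R^2)$$
for some $\gamma'>0$.

Since $G=O(R)$, adding the inequalities for the two signs gives $a_l^\top e_l\ge\gamma'$ for small $r$. Thus $a_l$ is at distance at least $\gamma'$ from the span of $a_1,\dots,a_{l-1}$. The matrix $[a_1\cdots a_n]$ is bounded, and its determinant has absolute value at least $(\gamma')^n$. Its inverse is therefore bounded.

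By (21), the solution $w$ satisfies $a_l^\top(w-z^*)=O(R^2)$ for all $l$. Hence $w-z^*=O(R^2)$. Lemma 3.4, (10) and (14), now at the scale $R^2$, show that the candidate is within $O(R^2)$ of $z^*$ and has merit $J^*+O(R^4)$. It is admitted in Step 4. Since $R^4\asymp E_i^2|\ln E_i|^4$, part (iii) follows. $\blacksquare$

*Remark 3.8 (optimality):* For every $k$ and $0<\mu<L$, there are an unconstrained quadratic with Hessian spectrum in $[\mu,L]$ and a starting point with the following property. Any method that moves in the span of its gradients retains, after $k$ gradients, at least the fraction
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}$$
of the initial gap. This is the sharpness of the Chebyshev bound [25].

By scaling, the starting point can be taken arbitrarily close to the minimizer. Reaching the fraction $3/4$ thus requires $k\ge\frac14\ln(4/3)(\sqrt\kappa-1)$. So the order of the cycle length in Theorem 3.2(i) cannot be improved by such methods, uniformly in the dimension.

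## IV. APPLICATION TO NONLINEAR MPC

For a given initial state $\chi_0$, consider

$$\begin{aligned}\min_{u}\quad&\sum_{k=0}^{N-1}\ell_k(\chi_k,u_k)+\ell_N(\chi_N)\\\text{s.t.}\quad&\chi_{k+1}=f(\chi_k,u_k),\quad\underline u_k\le u_k\le\overline u_k,\quad q_k(\chi_{k+1})\le0,\quad0\le k<N,\end{aligned}\tag{22}$$

with twice differentiable data, nonnegative costs and finite input bounds. Eliminating the states gives a problem of the form (1) in $z=u$. A terminal equality can be written as two inequalities, because Theorem 3.2 needs no constraint qualification.

**Corollary 4.1:** From any initial guess, Algorithm 1 applied to (22) produces bounded iterates whose accumulation points are critical for $M$. If one of them satisfies condition (a) or (b) of Remark 2.1, with $\rho$ as required there, then Theorem 3.2 applies to it. $\square$

*Proof:* The cost is nonnegative and violations of the input bounds are penalized, so $M$ has bounded sublevel sets. Since $M$ decreases, C1 holds. Now apply Theorem 3.1(i) and Remark 2.1. $\blacksquare$

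The MPC problem of [1] has input bounds only. There the error bound is automatic, so quadratic growth of the cost on the box suffices for large $\rho$. All the matrices $H_\lambda$ equal $\nabla^2J(z^*)$, so $\kappa$ does not depend on $\rho$.

### A. Linear algebra

With input bounds only, (5) splits into scalar problems with two breakpoints each. The gradient requires one simulation and one adjoint sweep. For fixed state and input dimensions, a step therefore costs $O(N)$ operations and $O(N)$ memory.

With state constraints, the dual of (5) is a convex QP on the box $B$. As in [1], the method is attractive when this subproblem is cheap.

## V. EXAMPLE: A DEGENERATE ILL-CONDITIONED PROBLEM

The following problem combines a construction in the spirit of [6] with two weakly active bounds. For $0<\epsilon\le1/4$, consider

$$\begin{aligned}\min_{z\in\mathbb R^5}\quad&z_3+\tfrac\epsilon2(z_4^2+z_5^2)+\tfrac12z_4z_5\\\text{s.t.}\quad&\pm\tfrac12(z_1^2-z_2^2)\le z_3,\qquad\pm z_1z_2\le z_3,\qquad z_4,z_5\ge0.\end{aligned}$$

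Feasible points satisfy $z_3\ge(z_1^2+z_2^2)/(2\sqrt2)$. Hence $J(z)\ge\frac\epsilon2\|z\|^2$ for feasible $z$ with $z_3\le1$. MFCQ holds at the origin, so A1 and A2 hold with $\mu=\epsilon$ for large $\rho$.

The multipliers of the first four constraints fill the unit simplex, and those of the bounds vanish. Linear independence and strict complementarity therefore both fail.

The $(z_1,z_2)$ block of every $H_\lambda$ has trace zero and norm at most one. Thus no multiplier satisfies the classical second-order sufficient condition. The $(z_4,z_5)$ block has eigenvalues $\epsilon\pm\frac12$, so we may take $L=1$.

Start at $(0,0,0,z_4,0)$ with $z_4>0$, and run (4) with $H=I$ and $\alpha\le1$. All directions point along the negative $z_4$ axis, so the test of Section II-A always returns $v=0$. Each step multiplies $z_4$ by at least $1-\epsilon$. At least $1/(8\epsilon)$ steps are needed to reduce the gap to $3/4$ of its value.

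Sufficiently close to the origin, Algorithm 1 with $\alpha=1$ achieves this reduction in $\lceil2/\sqrt\epsilon\rceil+2$ steps, from any starting point. For $\epsilon=10^{-6}$, the two bounds are $125{,}000$ and $2{,}002$ steps.

## VI. OUTLOOK AND CONCLUSION

One gradient step per linearization is compatible with both global convergence and an accelerated local rate. For twice differentiable data, the rate requires only quadratic growth of the exact penalty function and suitable values of $\rho$ and $\alpha$. Imposing the nearly active constraints at the midpoint of each step allows momentum to be kept while multipliers and active sets change.

The rates are local, and we have not estimated the neighborhood in which they hold. They concern the modified method with exactly computed steps, and do not cover the heuristic of [1] as originally stated. Non-isolated minimizers, inexact steps and a numerical comparison on MPC benchmarks are left for future work.

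## REFERENCES

[1] G. Torrisi, S. Grammatico, R. S. Smith, and M. Morari, "A variant to sequential quadratic programming for nonlinear model predictive control," *IEEE Conf. Decision and Control*, 2016.

[2] G. Torrisi, S. Grammatico, R. S. Smith, and M. Morari, "A projected gradient and constraint linearization method for nonlinear model predictive control," *SIAM J. Control Optim.*, vol. 56, 2018.

[3] B. N. Pshenichnyi, *The Linearization Method for Constrained Optimization*. Springer, 1994.

[4] R. Fletcher, *Practical Methods of Optimization*, 2nd ed. Wiley, 1987.

[5] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Math. Oper. Res.*, vol. 41, 2016.

[6] M. Anitescu, "Degenerate nonlinear programming with a quadratic growth condition," *SIAM J. Optim.*, vol. 10, 2000.

[7] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, 2018.

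[8] Y. Bai and S. Mei, "Analysis of sequential quadratic programming through the lens of Riemannian optimization," preprint, 2018.

[9] M. Muehlebach and M. I. Jordan, "Accelerated first-order optimization under nonlinear constraints," arXiv:2302.00316.

[10] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization," preprint, 2022.

[11] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," *SIAM J. Optim.*, vol. 27, 2017.

[12] S. Kassing and S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality," preprint, 2024.

[13] D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," preprint, 2025.

[14] "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

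[15] D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," *Math. Program.*, vol. 125, 2010.

[16] M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming," *SIAM J. Optim.*, vol. 12, 2002.

[17] E. Hairer, C. Lubich, and G. Wanner, "Geometric numerical integration illustrated by the Störmer–Verlet method," *Acta Numerica*, vol. 12, 2003.

[18] L. Paoli and M. Schatzman, "A numerical scheme for impact problems I: The one-dimensional case," *SIAM J. Numer. Anal.*, vol. 40, 2002.

[19] A. Scagliotti and P. Colli Franzone, "A piecewise conservative method for unconstrained convex optimization," *Comput. Optim. Appl.*, vol. 81, 2022.

[20] Q. Fu and A. Wibisono, "Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time," preprint, 2025.

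[21] T. Alamo, P. Krupa, and D. Limon, "Restart of accelerated first-order methods with linear convergence under a quadratic functional growth condition," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[22] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," *Math. Oper. Res.*, vol. 49, 2024.

[23] B. Goujaud, A. Taylor, and A. Dieuleveut, "Quadratic minimization: From conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes," preprint, 2022.

[24] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[25] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, vol. 33, 1979.
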